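# Which Markets Do Minimal Prices Coordinate?

Claude

*Autonomous unpublished manuscript*

Minimal Walrasian prices leave some buyers indifferent, so buyers who choose on their own may demand more than the supply. Hsu, Morgenstern, Rogers, Roth and Vohra bounded this overdemand by 1 per good for generic matroid-based valuations, and asked whether the bound extends to richer classes. We give three results. First, the bound holds for *all* gross substitutes valuations, including multi-unit ones, under a uniqueness condition weaker than linear independence, provided buyers do not take free goods that add no value. Second, the bound survives errors in prices and choices when buyers' values for a good carry independent random shocks, such as exponential, logistic or Gumbel shocks of scale $\sigma$. If the combined error is below $\varepsilon$, the expected demand for a good with supply $s$ is at most $(s+1)e^{\varepsilon/\sigma}$, whatever the numbers of buyers and goods. We bound the whole distribution of demand, and the bound is attained for exponential shocks. Third, gross substitutes cannot be relaxed. Copies of any monotone valuation on $k$ goods that violates the condition, together with single-good buyers, form an $m$-good market in which equilibria exist and ties can be broken to cause overdemand $m-k+1$ at every minimal Walrasian price vector. Small perturbations do not remove this overdemand.

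Categories and Subject Descriptors: F.0 [**Theory of Computation**]: General

General Terms: Economics, Theory

Additional Key Words and Phrases: Minimal Walrasian prices, overdemand, gross substitutes, smoothed analysis

> *"Of course, these adjustments are probably never 'perfect' in the sense in which the economist conceives of them in his equilibrium analysis."*
>
> — Friedrich A. Hayek, The Use of Knowledge in Society

## 1. INTRODUCTION

A Walrasian equilibrium consists of prices and an allocation, but a buyer in a decentralized market sees only the prices. If she has several most-preferred bundles, nothing tells her which one the allocation intends for her. Such ties are unavoidable at the *minimal* Walrasian prices, which are the ones that ascending auctions approach: every good with a positive price can be overdemanded by at least one unit.

Hsu et al. [2016a; 2016b] proved that one unit is also the worst case, if valuations are *matroid-based* and satisfy a linear independence condition. Their theorem has two limitations. First, its scope is smaller than was hoped. Matroid-based valuations were conjectured to include all gross substitutes valuations [Ostrovsky and Paes Leme 2015], but the conjecture is false [Husić et al. 2022]. Whether the theorem extends to richer classes is the first open question of Hsu et al. [2016b]. Second, the theorem concerns exact ties at exact prices. Linearly independent valuations may be arbitrarily close to one another, so a tiny pricing error can send every buyer to the same good.

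We address both limitations. Section 3 proves an identity that holds in every gross substitutes market. At the minimal prices, the surplus a buyer loses by being made to buy good $g$ equals the welfare society loses by being made to give her $g$, in the market with one extra unit of $g$. The identity gives overdemand at most 1 for all generic gross substitutes markets. Section 4 uses it to handle near-ties. Under independent taste shocks with suitable tails, demand is stochastically dominated by a negative binomial variable that does not depend on the numbers of buyers or goods. Section 5 shows that every monotone valuation outside gross substitutes permits generic overdemand linear in the number of goods. Together, Sections 3 and 5 answer the open question.

*Related work.* Paes Leme and Wong [2017] and Cohen-Addad et al. [2016] showed that a gross substitutes market with a unique efficient allocation has *some* Walrasian prices with no overdemand. Those prices are in general not minimal, and their results do not bound overdemand at the minimal ones. For unit-demand buyers, our identity follows from the coincidence of minimal prices and VCG payments [Leonard 1983], which fails for general gross substitutes. Section 4 adapts the threshold argument of the isolation lemma [Mulmuley et al. 1987] and the sampling lemma of Karger et al. [1995]. Section 5 is modeled on maximal domain theorems for the existence of equilibria [Gul and Stacchetti 1999; Yang 2017] and of optimal dynamic prices [Berger et al. 2020]. In our examples, however, equilibria exist.

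## 2. MARKETS AND SUBSTITUTES

There are $n$ quasilinear buyers and $m$ goods, and good $g$ has integer supply $s_g\ge1$. Buyer $i$ has a finite set $E^i$ of *slots*, each labeled by a good, and a real valuation $v_i$ on subsets of $E^i$. Filling a slot means buying one unit of its good. The *basic model*, used by Hsu et al., has one slot for each buyer and good. Allowing several slots covers multi-unit demand, including the strong substitutes valuations of Milgrom and Strulovici [2009].

Let $E$ be the disjoint union of the $E^i$, and let $E_g$ be the set of slots labeled $g$. For $S\subseteq E$ and $p\in\mathbb R^m$, put
$$F(S)=\sum_i v_i(S\cap E^i),\qquad u_p(S)=F(S)-\sum_h p_h|S\cap E_h|,\qquad V(p)=\max_S u_p(S).$$
Let $D(p)$ be the set of maximizers of $u_p$. Thus $S\in D(p)$ means that every buyer takes a most-preferred bundle. The *overdemand* of $g$ under $S$ is $\max(0,|S\cap E_g|-s_g)$.

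An *allocation* is a set $S$ with $|S\cap E_h|\le s_h$ for all $h$. It is *efficient* if it maximizes $F$, and $W(s)$ denotes that maximum. A vector $p\ge0$ *supports* an allocation $S$ if $S\in D(p)$ and every good with unsold units has price zero. Prices are *Walrasian* if they support some allocation.

A set function is *gross substitutes* (GS) if, whenever a set is demanded at some real element prices and some of those prices rise, a set demanded at the new prices keeps all its elements whose prices did not rise. In Sections 2–4 every $v_i$ is GS. We use five standard facts. The symbol $\bot$ denotes a null element, whose addition or removal does nothing and whose price and weight are zero.

**(F1) Exchange** [Fujishige and Yang 2003; Murota 2003, Ch. 6]. A set function $G$ is GS if and only if for all $S,T$ and $e\in S\setminus T$ there is $e'\in(T\setminus S)\cup\{\bot\}$ with
$$G(S)+G(T)\le G(S-e+e')+G(T+e-e').$$
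If $|S|,|T|\le r$, then $e'$ can be chosen so that both new sets have size at most $r$. In particular, $F$ is GS and remains so when an additive function is added.

**(F2) Translation submodularity** [Murota 2003, Chs. 7–8]. For all $p,q$ and $t\ge0$,
$$V(p)+V(q)\ge V\big(p\wedge(q+t\mathbf 1)\big)+V\big((p-t\mathbf 1)\vee q\big),$$
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

**(F3) Existence** [Kelso and Crawford 1982; Murota 2003, Chs. 8 and 11]. Walrasian prices exist for every supply vector.

**(F4) Optimizing out other goods** [Murota 2003, Sec. 6.4]. For each $g$, the following function of $T\subseteq E_g$ is GS:
$$f(T)=\max\{F(T\cup R): R\subseteq E\setminus E_g,\ |R\cap E_h|\le s_h\text{ for all }h\}.$$
This is the closure of $\mathrm M^\natural$-concavity under aggregation, restriction to a box, and projection.

**(F5) Greedy optimality** [Dress and Terhalle 1995; Paes Leme 2017]. Start from the empty set and repeatedly add an element of largest marginal gain. Stop at size $r$, or when no gain is positive. For a GS function, the result is a maximizer among sets of size at most $r$.

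Write $L_s(p)=V(p)+s\cdot p$. Every allocation $S$ and every $p\ge0$ satisfy
$$F(S)\le u_p(S)+s\cdot p\le L_s(p),\tag{1}$$
with equality throughout exactly when $p$ supports $S$. Hence, for any valuations, every Walrasian price vector supports every efficient allocation. By (F3), the Walrasian prices of a GS market are the minimizers of $L_s$ on $\mathbb R^m_{\ge0}$.

The function $L_s$ also satisfies the inequality in (F2), because the two vectors on its right side sum to $p+q$. Taking $t=0$ shows that the minimizers form a closed lattice. Its least element is the *minimal Walrasian price vector*.

## 3. UNCOORDINATED CHOICES UNDER GROSS SUBSTITUTES

We first measure how close a buyer is to wanting a good. The *loss* of slot $e$ at prices $p$ is
$$\ell_e(p)=V(p)-\max\{u_p(S):e\in S\}.$$
This is the surplus that the owner of $e$ gives up if she must fill it. It is zero exactly when $e$ lies in one of her most-preferred bundles.

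Fix a good $g$, and let $s^+=s+\mathbf 1_g$ be the supply with one extra unit of $g$. Let $W(s^+;e)$ be the best welfare of an allocation of $s^+$ that contains $e$.

**THEOREM 3.1.** *Let $p$ be the minimal Walrasian prices of a GS market with supply $s$. For every $e\in E_g$,*
$$\ell_e(p)=W(s^+)-W(s^+;e).$$

The identity needs no genericity, and it shows which kind is relevant: only ties among efficient allocations of $s^+$ matter.

Free goods need some care, since a buyer with a monotone valuation can add a free good to any most-preferred bundle. Following Hsu et al. [2016a], call a set of slots *non-degenerate* if deleting any one slot strictly lowers its value.

*Definition 3.2 (Genericity).* A market is *generic at $g$* if exactly one efficient allocation of $s^+$ is non-degenerate.

Linear independence over $\{-1,0,1\}$ implies this condition. For unit-demand buyers, non-degenerate allocations are matchings, and independence gives distinct matchings distinct welfare. For matroid-based valuations, unfold the merges and endowments. The welfare of an allocation becomes a fixed constant plus a sum of distinct matroid weights. In a non-degenerate allocation each filled slot contributes a weight, since otherwise it could be deleted at no cost. The weights used therefore determine the allocation, and independent weights again give distinct welfare.

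The condition also holds almost surely in any GS market after independent atomless bonuses are added to the slots.

**THEOREM 3.3.** *Let $p$ be the minimal Walrasian prices of a GS market.*

*(a) Suppose the market is generic at $g$ and buyers choose arbitrary most-preferred bundles, which are required to be non-degenerate if $p_g=0$. Then the overdemand of $g$ is at most $1$.*

*(b) In the basic model with $p_g>0$, the overdemand of $g$ is at most $1$ under every tie-breaking if and only if all efficient allocations of $s^+$ give $g$ to the same buyers.*

The proofs compare $p$ with the Walrasian prices for $s^+$. We begin with two arbitrary price vectors $p,q$. Put $d=p-q$, and let $d_e$ denote the coordinate of the good labeling $e$. By (F1), for $e\in S\setminus T$ there is $e'\in(T\setminus S)\cup\{\bot\}$ with
$$u_p(S)+u_q(T)\le u_p(S-e+e')+u_q(T+e-e')+d_{e'}-d_e.\tag{2}$$
This gives a quantitative form of the demand-flow property of Segal-Halevi et al. [2016].

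**LEMMA 3.4.** *For any $p,q$ and $e\in E_g$, with $d=p-q$,*
$$\ell_e(q)\le\ell_e(p)+\max(0,\max_h d_h)-d_g.$$
*In particular, $|\ell_e(p)-\ell_e(q)|\le2\|p-q\|_\infty$.*

*Proof.* Choose $S\ni e$ with $u_p(S)=V(p)-\ell_e(p)$, and choose $T\in D(q)$. If $e\in T$, then $\ell_e(q)=0$ and the claim is immediate. Otherwise (2) gives
$$V(p)-\ell_e(p)+V(q)\le V(p)+V(q)-\ell_e(q)+d_{e'}-d_g.\qquad\square$$

For the rest of the section, $p$ is the minimal Walrasian price vector for $s$. Write $L=L_s$ and $L^+=L_{s^+}$, so that $L^+(q)=L(q)+q_g$. The next lemma is the formula $p_g=W(s^+)-W(s)$ of Gul and Stacchetti [1999]. We include a proof for our model.

**LEMMA 3.5.** *The vector $p$ is Walrasian for $s^+$.*

*Proof.* Let $q\ge0$ minimize $L^+$. Since $p$ minimizes $L$, we have $L^+(p\vee q)\ge L^+(p)$. By (F2), $p\wedge q$ also minimizes $L^+$. So the minimizers $q\le p$ form a nonempty compact set. Choose one for which $t=\max_h(p_h-q_h)$ is smallest.

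Suppose $t>0$, and let $A=\{h:p_h-q_h=t\}$. For small $\tau>0$, (F2) with shift $t-\tau$ gives
$$L^+(p-\tau\mathbf 1_A)+L^+(q+\tau\mathbf 1_A)\le L^+(p)+L^+(q).$$
Both new vectors lie between $q$ and $p$. For small $\tau$, the difference $L(p-\tau\mathbf 1_A)-L(p)$ is an integer multiple of $\tau$, because $L$ is a maximum of finitely many affine functions with integer slopes. The difference is positive by minimality of $p$, so it is at least $\tau$.

Hence $L^+(p-\tau\mathbf 1_A)\ge L^+(p)$, and $q+\tau\mathbf 1_A$ minimizes $L^+$. This contradicts the choice of $t$. $\square$

**LEMMA 3.6.** *If $q$ is Walrasian for $s^+$, then $p_g-q_g\ge0$, and $p_h-q_h\le p_g-q_g$ for every $h$.*

*Proof.* By Lemma 3.5, $L^+(q)=L^+(p)$. Since $L(q)\ge L(p)$, the number $t=p_g-q_g$ is nonnegative. Both $q'=p\wedge(q+t\mathbf 1)$ and $(p-t\mathbf 1)\vee q$ are nonnegative, so by (F2) both minimize $L^+$. As $q'_g=p_g$, we get $L(q')=L(p)$. Thus $q'$ is Walrasian for $s$, and minimality gives $p\le q'\le q+t\mathbf 1$. $\square$

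*Proof of Theorem 3.1.* Let $\Delta=W(s^+)-W(s^+;e)$. By (1) and Lemma 3.5, every allocation $S\ni e$ of $s^+$ satisfies
$$F(S)\le V(p)-\ell_e(p)+s^+\cdot p=W(s^+)-\ell_e(p).$$
So $\ell_e(p)\le\Delta$, and we may assume $\Delta>0$.

Let $Y$ be an efficient allocation of $s^+$. It omits $e$, and it stays efficient when a bonus $\Delta$ is added to slot $e$. By (F3), some $q$ supports $Y$ in the market with this bonus. In terms of the original utilities,
$$u_q(S)+\Delta\cdot\mathbf 1[e\in S]\le u_q(Y)\qquad\text{for all }S\subseteq E.$$
Thus $q$ is Walrasian for $s^+$ without the bonus too, and $\ell_e(q)\ge\Delta$. Lemmas 3.4 and 3.6 give $\ell_e(p)\ge\ell_e(q)\ge\Delta$. $\square$

*Proof of Theorem 3.3.* By Theorem 3.1, the slots of $g$ with zero loss form the union of the sets $Z\cap E_g$, over efficient allocations $Z$ of $s^+$. If $p_g>0$, each of these sets has exactly $s_g+1$ elements, by Lemma 3.5. In the basic model the zero-loss slots belong to different buyers, so all can be demanded at once. This proves (b).

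For (a), let $Y$ be the unique non-degenerate efficient allocation of $s^+$. Every efficient allocation $Z$ of $s^+$ contains $Y$, because repeatedly deleting slots that add no value must end at $Y$. If $p_g>0$, comparing sizes gives $Z\cap E_g=Y\cap E_g$, and we are done.

Suppose $p_g=0$. Subtract a small $\gamma>0$ from the value of each slot of $Y$. All efficient allocations of $s^+$ lose the same amount, so $Y$ stays efficient. Let $q$ support $Y$ in this modified market. Then
$$u_q(T)\le u_q(Y)-\gamma|Y\setminus T|\qquad\text{for all }T\subseteq E.$$
So $q$ is Walrasian for $s^+$ under the original valuations, and every member of $D(q)$ contains $Y$. By Lemma 3.6, $d=p-q$ satisfies $d_g=0$ and $d\le0$.

Let $S\in D(p)$ be non-degenerate, and suppose it contains a slot $e\in E_g\setminus Y$. Apply (2) with $T=Y$. Since $d_{e'}-d_e\le0$, we get $S-e+e'\in D(p)$ and $Y+e-e'\in D(q)$. The latter forces $e'=\bot$. The former then gives $F(S-e)=F(S)$, contradicting non-degeneracy. Hence $S\cap E_g\subseteq Y$, and $|S\cap E_g|\le s_g+1$. $\square$

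## 4. INEXACT PRICES AND IMPERFECT BUYERS

We now turn to the second limitation. An auction with a positive bid increment only approximates the minimal prices, and buyers may overlook small differences in surplus. Both effects bring slots of small positive loss into demand. To count these slots we need a quantitative form of genericity.

Start with an arbitrary GS market, in which buyers may even be identical. Add an independent *taste shock* $w_e$ to each slot of good $g$, so that $F(S)$ increases by $\sum_{e\in S\cap E_g}w_e$. Other goods need no shocks. If they have independent shocks of their own, we condition on them.

*Definition 4.1 (Spread shocks).* For $\varepsilon>0$ and $\rho\in(0,1)$, a real random variable $w$ is *$(\varepsilon,\rho)$-spread* if
$$\Pr[w\ge t+\varepsilon]\ge\rho\Pr[w\ge t]\qquad\text{for all }t\in\mathbb R.$$

A distribution with hazard rate at most $1/\sigma$ is $(\varepsilon,e^{-\varepsilon/\sigma})$-spread for every $\varepsilon$. This covers the exponential, Laplace, logistic and Gumbel distributions of scale $\sigma$. The geometric distribution with $\Pr[w\ge j]=\rho^j$ for $j=0,1,\dots$ is $(1,\rho)$-spread. Bounded and Gaussian distributions are not spread.

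Let $\mathrm{NB}(r,\rho)$ be the number of tosses, up to and including the $r$th head, of a coin with heads probability $\rho$.

**THEOREM 4.2.** *Add independent $(\varepsilon,\rho)$-spread shocks to the slots of $g$ in any GS market, and let $p$ be the minimal Walrasian prices of the resulting market. Let $N_g$ be the number of slots $e\in E_g$ with $\ell_e(p)<\varepsilon$. Then*
$$\Pr[N_g\ge j]\le\Pr[\mathrm{NB}(s_g+1,\rho)\ge j]\qquad\text{for all }j.$$

**COROLLARY 4.3.** *In this setting, suppose each buyer sees prices within $\eta$ of $p$ in every coordinate, and chooses a bundle whose surplus at those prices is within $\delta$ of her best. The errors and choices may depend arbitrarily on all valuations and shocks. If $\delta+2\eta<\varepsilon$, then for every integer $j\ge1$,*
$$\mathbb E[\text{demand for }g]\le\frac{s_g+1}{\rho},\qquad \Pr[\text{overdemand of }g>j]\le\binom{s_g+j}{j}(1-\rho)^j.$$

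*Proof.* A chosen slot has loss at most $\delta$ at the prices its owner sees. By Lemma 3.4 it has loss below $\varepsilon$ at $p$, so demand is at most $N_g$. The variable $\mathrm{NB}(s_g+1,\rho)$ has mean $(s_g+1)/\rho$. It exceeds $s_g+j$ only if the first $s_g+j$ tosses include $j$ tails. $\square$

For hazard rates at most $1/\sigma$, the overdemand of $g$ is therefore at most 1 with probability at least $1-(s_g+1)\varepsilon/\sigma$. Its expectation is at most $1+(s_g+1)(e^{\varepsilon/\sigma}-1)$.

The corollary is also useful with no errors at all. Unit-demand values in $\{0,\dots,H\}$ can be linearly independent over $\{-1,0,1\}$ only if $nmH+1\ge2^{nm}$, since their subset sums must be distinct. In contrast, integer geometric shocks of mean $(s_g+1)/\beta$ already keep the overdemand of $g$ at most 1 with probability at least $1-\beta$.

The bound in Theorem 4.2 is attained in a market with a single good.

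**PROPOSITION 4.4.** *Suppose there is one good, and $n>s_g$ buyers each want one unit and have independent exponential values of mean $\sigma$. Then $N_g$ is distributed as $\min\{n,\mathrm{NB}(s_g+1,e^{-\varepsilon/\sigma})\}$.*

*Proof.* Put $r=s_g+1$ and $\rho=e^{-\varepsilon/\sigma}$. The minimal price is the $r$th highest value. The variables $U_i=e^{-w_i/\sigma}$ are uniform on $[0,1]$; sort them increasingly. For $r<j\le n$, we have $N_g\ge j$ exactly when $U_{(r)}/U_{(j)}>\rho$. This ratio is distributed as the $r$th smallest of $j-1$ independent uniforms. So the event has the probability of seeing fewer than $r$ heads in $j-1$ tosses. $\square$

Choosing other Walrasian prices helps little in this example. Every Walrasian price is at most the $s_g$th highest value, and at that price the same calculation gives $\min\{n,\mathrm{NB}(s_g,\rho)\}$.

*Proof of Theorem 4.2.* Put $r=s_g+1$, and let $f$ be the GS function in (F4) for the market without shocks. Call $T\subseteq E_g$ *feasible* if $|T|\le r$, and let $M$ be the maximum of $f(T)+w(T)$ over feasible sets. By Theorem 3.1, $N_g$ counts the elements that lie in some feasible set of value greater than $M-\varepsilon$. Every greedy run below breaks ties by one fixed order on $E_g$.

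*Step 1: thresholds.* Run the greedy algorithm (F5) on $f+w$, and let $B$ be its output. Condition on the ordered list of picks and on the shocks $(w_b)_{b\in B}$.

Given these data, the run imposes only the following conditions on each $e\notin B$: it loses to every pick, and it has nonpositive gain at the end if $|B|<r$. Each condition is an upper bound on $w_e$ alone. Together they say that $w_e\in I_e$, where $I_e$ is $(-\infty,\theta_e)$ or $(-\infty,\theta_e]$ for a finite $\theta_e$ determined by the data.

Replacing $w_e$ by any $y<\theta_e$ leaves the run unchanged, so $B$ remains optimal. Letting $y$ increase to $\theta_e$ shows that every feasible $T\ni e$ has $f(T)+w(T)\le M-(\theta_e-w_e)$. Therefore
$$N_g\le r+K,\qquad K=|\{e\notin B:w_e+\varepsilon>\theta_e\}|.\tag{3}$$

*Step 2: a coupling.* For each $e$, take a variable $z_e$ distributed as $w_e+\varepsilon$, and a coin with heads probability $\rho$ that is independent of $z_e$. Consider the variable equal to $z_e$ on heads and to $-\infty$ on tails. By Definition 4.1, it is stochastically dominated by $w_e$. We can therefore couple $w_e$, $z_e$ and the coin so that
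$$w_e\ge z_e\quad\text{whenever the coin of $e$ shows heads.}\tag{4}$$
Do this independently for different $e$. Let $H$ be the set of elements showing heads, and put
$$K'=|\{e\notin B:z_e>\theta_e\}|.$$

Under the conditioning in Step 1, the triples belonging to elements $e\notin B$ are independent, each conditioned only on $w_e\in I_e$. For any fixed half-line $I$ of the above form, with endpoint $\theta$,
$$\Pr[z_e>\theta,\ w_e\in I]\ \ge\ \Pr[w_e+\varepsilon>\theta]-\Pr[w_e\notin I]\ =\ \Pr[w_e+\varepsilon>\theta,\ w_e\in I].$$
The equality holds because $w_e\notin I$ implies $w_e\ge\theta$. Thus $K$ and $K'$ are conditionally sums of independent indicators, and each indicator of $K'$ has at least the mean of its counterpart. It follows that $K'$ stochastically dominates $K$.

*Step 3: elements counted by $K'$.* Let $e\notin B$ have $z_e>\theta_e$. Then $z_e>w_e$, so $e\notin H$ by (4). We claim that $e$ belongs to every maximizer $A$ of $f+z$ among feasible subsets of $H+e$.

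Choose $y\in(\theta_e,z_e)$, and rerun the greedy algorithm on $f+w$ with $w_e$ replaced by $y$. It must pick $e$, since otherwise it would repeat the original run although $y\notin I_e$. Let $S\ni e$ be its output.

If $e\notin A$, then (F1) gives $e'\in(A\setminus S)\cup\{\bot\}$ such that $S-e+e'$ and $A+e-e'$ are feasible and
$$f(S)+f(A)\le f(S-e+e')+f(A+e-e').$$
Optimality of $S$ and of $A$ gives
$$f(S-e+e')+w_{e'}-y\le f(S),\qquad f(A+e-e')+z_e-z_{e'}\le f(A).$$
Adding the three inequalities yields $(w_{e'}-z_{e'})+(z_e-y)\le0$. But $e'\in H\cup\{\bot\}$, so the first term is nonnegative by (4), and the second is positive. This proves the claim.

*Step 4: revealing the coins.* Drop the conditioning of Step 1 and fix $z$ instead. The coins are then independent with heads probability $\rho$. Start with $T=\emptyset$. While $|T|<r$ and some unexamined element has positive gain for $f+z$ at $T$, examine the coin of the unexamined element with largest gain. Add the element to $T$ if the coin shows heads. The number of tails examined is stochastically dominated by $\mathrm{NB}(r,\rho)-r$.

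Suppose $e$ is never examined. At every stage, all elements of $(H+e)\setminus T$ are unexamined. So the additions to $T$ and the decision to stop are exactly those of the greedy algorithm for $f+z$ on $H+e$. By (F5), the final $T$ is a maximizer on $H+e$, and it omits $e$. By Step 3, $K'$ does not count $e$.

Hence $K'$ is at most the number of tails examined. Together with (3) and Step 2, this proves the theorem. $\square$

## 5. NECESSITY OF GROSS SUBSTITUTES

Outside gross substitutes, Walrasian equilibria need not exist. One might still hope for low generic overdemand whenever they do. We show that this fails for every monotone valuation outside the class.

We work in the basic model. The Walrasian prices need not form a lattice, so we call a Walrasian vector *minimal* if no other Walrasian vector lies below it coordinatewise. For GS markets this agrees with the earlier definition.

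A property holds *stably* in a market if it continues to hold after every sufficiently small change in the buyers' values for bundles. No genericity condition that can be met by arbitrarily small perturbations excludes such a property.

**THEOREM 5.1.** *Let $v$ be a monotone valuation on $k$ goods that is not GS, and let $m\ge k$. There is a market with $m$ goods, in which $m-k+1$ buyers have copies of $v$ with goods renamed and every other buyer values a single good, such that the following hold stably.*

*(a) Walrasian prices exist. At every minimal Walrasian vector, buyers can choose non-degenerate most-preferred bundles that overdemand some good by $m-k+1$.*

*(b) At some minimal Walrasian vector, they can do so by $m-k+2$.*

For $m=k$, part (b) says that a single buyer with valuation $v$ can already cause overdemand 2.

For large $m$, the theorem is tight up to an additive term depending only on $k$. To see this, add independent atomless bonuses to all slots. Indifferences of $m+1$ different buyers impose $m+1$ linear equations on $m$ prices, with independent atomless right sides. Almost surely none of these finitely many systems has a solution, so overdemand at Walrasian prices is at most $m$. This is the usual general position argument [Devanur and Hayes 2009; Agrawal et al. 2014].

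The construction starts from a tie in which two goods enter together. The next lemma is a variant of known characterizations of gross substitutes [Reijnierse et al. 2002; Berger et al. 2020].

**LEMMA 5.2.** *If $v$ is monotone and not GS, there are strictly positive prices $\pi$ at which $v$ demands exactly two bundles $A$ and $B$, with $|B\setminus A|\ge2$.*

*Proof.* Suppose there are no such prices. We verify the GS condition. Let $p\le p'$, and let $S$ be demanded at $p$.

By monotonicity, $S$ is also demanded at $p\vee0$. Moreover, a bundle demanded at $p'\vee0$ becomes one demanded at $p'$ once all goods with $p'_h\le0$ are added. So we may assume $p\ge0$, and it suffices to find a bundle demanded at $p'$ that contains $R=\{h\in S:p_h=p'_h>0\}$.

Add the same small perturbation to $p$ and $p'$. Take it negative on $R$, and positive but much smaller in magnitude elsewhere. All prices are now positive, and every bundle demanded at the perturbed $p$ contains $R$. Move to the perturbed $p'$ by raising one price at a time. No price in $R$ changes.

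Choose the perturbation outside finitely many hyperplanes, so that two conditions hold. Demand is unique at the ends of each segment. On the segment that raises the price of good $c$, the best bundle $B$ containing $c$ and the best bundle $A$ omitting $c$ are both unique. Demand can then change on that segment only from $B$ to $A$, at a point where exactly these two are demanded. By assumption, $B\setminus A=\{c\}$.

Thus no good of $R$ is ever dropped. For a small enough perturbation, the final bundle is demanded at $p'$. $\square$

*Proof of Theorem 5.1.* Take $\pi,A,B$ from Lemma 5.2, and distinct goods $a,b\in B\setminus A$. Put $t=m-k+1$. Replace $b$ by $t$ goods $b_1,\dots,b_t$, each with $\pi_{b_j}=\pi_b$, and call the other $k-1$ goods *shared*. Buyer $j\le t$ has valuation $v$ with $b_j$ in place of $b$, and ignores the other new goods. Write $B_j=B-b+b_j$.

Choose $\eta>0$ so small that, at all prices within $k\eta$ of $\pi$ in each coordinate, prices are positive and $v$ strictly prefers both $A$ and $B$ to every other bundle. Let $\eta_h=\eta$ for shared goods, and $\eta_{b_j}=k\eta$.

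For each good $h$, add two buyers who value only $h$: a *holder* with value $\pi_h+\eta_h$ and an *outsider* with value $\pi_h-\eta_h$. Goods in $A$ have supply $t+1$. All other goods, including $a$, have supply 1.

Let $X$ give each holder her good, each buyer $j\le t$ the bundle $A$, and the outsiders nothing. It sells every unit. A vector $p$ supports $X$ exactly when
$$\pi_h-\eta_h\le p_h\le\pi_h+\eta_h\quad\text{for all }h,\tag{5}$$
$$p(B_j)-p(A)\ge\pi(B)-\pi(A)\quad\text{for all }j\le t.\tag{6}$$
The vector $\pi$ satisfies these conditions. So $X$ is efficient, and (5) and (6) describe all Walrasian prices.

Constraint (6) has the form $p_{b_j}\ge\varphi_j$, where $\varphi_j$ is an affine function of the shared prices. Under (5) we have $|\varphi_j-\pi_b|\le(k-1)\eta$. Hence $\varphi_j$ lies strictly inside the interval that (5) allows for $p_{b_j}$.

At a minimal vector we must therefore have $p_{b_j}=\varphi_j$ for all $j$, since otherwise $p_{b_j}$ could be lowered. Every buyer $j\le t$ may then choose $B_j$, which contains $a$. Together with the holder of $a$, they overdemand $a$ by $t$. This proves (a).

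For (b), set each shared price to its lower bound and set $p_{b_j}=\varphi_j$. This vector is minimal, and the outsider for $a$ may now demand $a$ as well. In both parts, the chosen bundles are non-degenerate because prices are positive.

Finally, perturb the valuations slightly. Every comparison not recorded in (5) and (6) is strict throughout the box (5). So the prices supporting $X$ are described by the same system with slightly different constants. Each $\varphi_j$ stays strictly inside its interval. The system therefore remains feasible, and the same argument applies. $\square$

The failure is not just a matter of losing the lattice of prices.

**PROPOSITION 5.3.** *For every $m\ge3$, there is a market with $m$ goods and monotone submodular valuations in which, stably, a coordinatewise least Walrasian price vector exists and permits overdemand $m-1$.*

*Proof.* Put $t=m-2$. Goods $a,b_1,\dots,b_t$ have supply 1, and good $c$ has supply $t$. Buyer $j\le t$ receives $c$ and has valuation
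$$v_j(S)=\min\{4,\ 2\cdot\mathbf 1[a\in S]+2\cdot\mathbf 1[b_j\in S]+4\cdot\mathbf 1[c\in S]\}.$$
Good $a$ goes to a unit-demand buyer with value 4 for $a$ and 5 for $c$. Each $b_j$ goes to a single-good buyer with value 4. One last buyer values only $a$, at 1, and receives nothing.

The prices $p_a=p_{b_j}=1$ and $p_c=2$ support this allocation. The only tight supporting constraints are
$$p_a\ge1,\qquad p_c-p_a\ge1,\qquad p_{b_j}+p_a-p_c\ge0\quad(j\le t).$$
Each individual price is a sum of left sides of these constraints. So the vector that makes them all tight is the least Walrasian vector. This stays true when the constants change slightly, since all other constraints are strict. At that vector, $t+2$ buyers may demand the single unit of $a$. $\square$

## 6. OPEN QUESTIONS

Three questions remain. First, Theorem 3.1 relies on quasilinear utility. Does Theorem 4.2 have an analogue for buyers with income effects? Second, our bounds concern excess demand, and buyers who err may also leave valuable goods unsold. What is the worst-case welfare loss in the setting of Corollary 4.3? Third, the markets of Section 5 withstand perturbations that are small relative to the violation of gross substitutes. Is overdemand low again when taste shocks are much larger than that violation?
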